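\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tm}{\theta_{\min}}
\newcommand{\xs}{x^{\sharp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{\bf The value of the option to devalue\\ in a model of debt with bankruptcy risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Capuani, Gilmore and Nguyen, a sovereign borrower faces a bankruptcy risk and can devalue its currency. We ask whether this ability lowers its equilibrium cost. Assuming that the interest rate exceeds the growth rate, we answer in two limits, for every choice of equilibria. When the average maturity $1/\lambda$ of the bonds tends to zero and the other data are fixed, the Hamilton-Jacobi system reduces to a single equation. The bankruptcy threshold moves from $x^*$ to $\theta(x^*)x^*$, where $\theta$ is the salvage rate, and the option to devalue never lowers the limit cost. We then rescale a fixed devaluation cost so that the maximal devaluation rate $\kappa$ tends to infinity. The borrower's cost tends to zero if $\lambda$ stays bounded, and to the full bankruptcy cost if $\kappa=O(\lambda)$. For devaluation costs with a logarithmic singularity, the transition occurs when $\kappa$ is of order $\lambda\ln\lambda$, and we compute the limit explicitly across it.
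\end{abstract}

\section{Introduction}

The boundary value problem
\begin{equation}\label{sys}
\begin{cases}
(r+\rho(x))V~=~\rho(x)B+H(x,V',p)+\dfrac{\sigma^2x^2}{2}V'',\\[8pt]
(r+\lambda+v(x))p-(r+\lambda)~=~\rho(x)[\theta(x)-p]+H_\xi(x,V',p)\,p'+\dfrac{\sigma^2x^2}{2}p'',\\[8pt]
V(0)=0,\qquad V(x^*)=B,\qquad p(0)=1,\qquad p(x^*)=\theta(x^*)
\end{cases}
\end{equation}
was introduced by Capuani, Gilmore and Nguyen \cite{CGN} to describe the equilibria of a game between a sovereign borrower and risk-neutral lenders. The unknowns are the borrower's expected cost $V$ and the bond price $p$, as functions of the debt-to-income ratio $x$. Bonds have average maturity $1/\lambda$. Bankruptcy arrives with intensity $\rho(x)$ and is forced at $x^*$. It costs the borrower $B$ and leaves the lenders a fraction $\theta(x)$ of their capital. The borrower can spend a share $u$ of its income on the debt, at cost $L(u)$, and devalue at a rate $v\in[0,\kappa[$, at cost $c(v)$.

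For a given price $p(\cdot)$, the additional control $v$ can only help. In equilibrium, however, the lenders foresee its use and pay less for the bonds. Is the borrower then better off than one who cannot devalue? In particular, does its cost disappear when devaluation becomes cheap and almost unlimited?

Existence of solutions to (\ref{sys}) and the behavior of the controls near $0$ and $x^*$ are the subject of \cite{CGN}. The related papers \cite{BJ,BMNP,MN1,MN2} deal with existence, small or zero volatility, and the limit $x^*\to\infty$. In the model from which these derive, Nu\~no and Thomas \cite{NT} found numerically that giving up inflation raises welfare. Later, Hurtado, Nu\~no and Thomas \cite{HNT} found sizable gains from inflation in times of debt stress. In a different model, with self-fulfilling crises, Aguiar, Amador, Farhi and Gopinath \cite{AAFG} showed that the effect of the ability to inflate depends on how costly inflation is. The idea that anticipated inflation is a pure loss is classical \cite{BG}, and so is the link between maturity and the incentive to inflate \cite{MB}. To our knowledge, the equilibria of (\ref{sys}) with and without devaluation have not been compared, and the limits below have not been studied.

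We work under the assumptions of \cite{CGN}, with $\theta(0)=1$ and with the interest rate $r$ larger than the growth rate $\mu$. The following statements hold for every choice of equilibria.
\begin{itemize}\itshape
\item Let $\lambda\to\infty$ with the other data fixed, and set $\xs=\theta(x^*)x^*$. Then $p\to\min\{1,\xs/x\}$, and $V$ tends to a function which equals $B$ on $[\xs,x^*]$ and solves a scalar equation on $]0,\xs[$. In this limit, either devaluation is never used, or it strictly raises the cost at every point of $]0,\xs[$.
\item Let $c(v)=Q(v/\kappa)$ with $Q$ fixed, and let $\kappa\to\infty$. On $]0,x^*[$ one has $V\to0$ if $\lambda$ stays bounded, and $V\to B$ if $\kappa=O(\lambda)$.
\item If moreover $Q(\nu)\sim q\ln\frac1{1-\nu}$ as $\nu\to1$ and $q\lambda\ln\kappa/\kappa\to\ell\in[0,+\infty]$, then
\begin{equation}\label{profile}
V(x)~\to~\min\left\{B,~\ell\int_0^x\frac{dt}{1+t\rho(t)\theta(t)}\right\}\qquad\text{for all } x\in\,]0,x^*[.
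\end{equation}
\end{itemize}
Thus, when its debt is short enough, a borrower who can devalue almost for free is as badly off as one who is already bankrupt. The limit (\ref{profile}) does not depend on $L$, $\sigma$, $r$ or $\mu$. The threshold $\xs$ has an analogue in corporate finance: in \cite{LT}, as maturity tends to zero, default occurs when the recovery value of the assets equals the principal.

The main difficulty is the lower bound in (\ref{profile}). Devaluation is costly only where $V'$ is not too small, so one has to exclude that $V$ is almost flat at some level below $B$. We do this by applying the maximum principle to $\ln(xp)-\beta^{-1}\ln(xV')$, for a suitable large $\beta$. The resulting inequality between logarithmic derivatives is in the spirit of the Li-Yau estimate \cite{LY}. For costs $Q$ with other singularities we do not locate the transition.

Section 2 recalls the model and derives the identities used throughout. Section 3 treats short maturity, and Section 4 treats strong devaluation.

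\section{The model and its Hamilton-Jacobi system}

\subsection{The model}

In \cite{CGN} the debt-to-income ratio follows
\[
dx~=~\left[\left(\frac{\lambda+r}{p(x)}-\lambda+\sigma^2-\mu-v\right)x-\frac{u}{p(x)}\right]dt-\sigma x\,dW
\]
up to the bankruptcy time $\tau$. The borrower minimizes the expectation of
\[
\int_0^\tau e^{-rt}\big[L(u)+c(v)\big]\,dt+e^{-r\tau}B,
\]
and $p$ is the expected discounted payoff of a bond. We write $\kappa$ for the maximal devaluation rate, called $v_{\max}$ in \cite{CGN}. The constants $r,\sigma,B,x^*$ are positive and $\lambda\ge0$. As in \cite{BMNP,MN1}, we take $r>\mu$. The assumptions on the other data are as follows.
\begin{itemize}\itshape
\item[\bf(A1)] $\theta:[0,x^*]\to\,]0,1]$ is continuous, non-increasing and locally Lipschitz on $[0,x^*[$, with $\theta(0)=1$.
\item[\bf(A2)] $\rho\in C^1([0,x^*[)$ is non-decreasing, $\rho(0)=0$, and $\rho(x)\to+\infty$ as $x\to x^*$.
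\item[\bf(A3)] $L\in C^2([0,1[)$ and $c\in C^2([0,\kappa[)$ vanish at $0$ and tend to $+\infty$ at the right endpoint. Their first derivatives are positive, and their second derivatives are bounded below by a positive constant.
\end{itemize}
Consider the convex conjugates
\[
L^\circ(\xi)=\max_{0\le u<1}\{u\xi-L(u)\},\qquad c^\circ(\xi)=\max_{0\le v<\kappa}\{v\xi-c(v)\}.
\]
They are non-negative and of class $C^1$. Their derivatives are the maximizers $\tilde u(\xi)$ and $\tilde v(\xi)$, which vanish exactly for $\xi\le L'(0)$ and $\xi\le c'(0)$, respectively. The Hamiltonian and the feedback controls in (\ref{sys}) are
\[
H(x,\xi,p)=\left(\frac{\lambda+r}{p}-\lambda+\sigma^2-\mu\right)x\xi-L^\circ\!\left(\frac\xi p\right)-c^\circ(x\xi),\qquad u=\tilde u\!\left(\frac{V'}p\right),\quad v=\tilde v(xV').
\]
Set
\[
\Lambda=r+\lambda,\qquad \theta^*=\theta(x^*),\qquad \delta=\frac{\Lambda}{\Lambda+\kappa},\qquad \tm=\min\{\theta^*,\delta\}.
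\]

\begin{definition}
An equilibrium is a solution $(V,p)$ of (\ref{sys}), continuous on $[0,x^*]$ and of class $C^2$ on $]0,x^*[$, such that $V$ is non-decreasing and $\tm\le p\le1$.
\end{definition}

Under (A1)--(A3) an equilibrium exists \cite[Theorem 3.1]{CGN}. By the \emph{model without devaluation} we mean the case $\kappa=0$, $c^\circ\equiv0$, $v\equiv0$, considered in \cite{BJ}. It has an equilibrium too. Indeed, the solution of \cite{CGN} satisfies $V'\le M^*$, where $M^*$ depends on $c$ only through $\kappa$ \cite[Lemma 3.3]{CGN}. Hence it has $v\equiv0$ when $c'(0)\ge M^*x^*$, and $\tm=\theta^*$ when $\kappa$ is small, unless $\theta\equiv1$, in which case $p\equiv1$ by the maximum principle.

\subsection{The system in logarithmic variables}

Let $y=\ln x$ and $D=d/dy=x\,d/dx$. Set $a=\sigma^2/2$ and $m=r-\mu+a$, so that $m>a$. Given an equilibrium, we define the spread $s$, the market value $w$ of the debt, and the slope $Z$ by
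\[
s=\frac\Lambda p-\Lambda\ge0,\qquad w=xp,\qquad Z=DV.
\]
The first equation in (\ref{sys}) becomes
\begin{equation}\label{hjb}
rV-\rho(B-V)~=~aDZ+(m+s)Z-L^\circ(Z/w)-c^\circ(Z).
\end{equation}
The generator of the optimally controlled process is
\[
\A=aD^2+bD,\qquad\text{where}\quad b=m+s-v-\frac uw.
\]

\begin{lemma}\label{ident}
In every equilibrium, $Z$ is positive and of class $C^2$ on $]0,x^*[$. With
\[
\eta=D\ln w,\qquad \chi=D\ln Z,\qquad f=L(u)+c(v)+\rho(B-V)-rV~\ge~-rB,
\]
one has
\begin{align}
\A V&~=~(a\chi+b)Z~=~-f,\label{AV}\\
\A p&~=~(v-s)p+\rho(p-\theta),\label{Ap}\\
\A\ln w&~=~m+\rho-\frac{u+x\rho\theta}{w}-a(1-\eta)^2,\label{Aw}\\
\A\ln Z&~\le~r+\rho-\frac1p\left(\Lambda-\frac ux\right)(1-\eta)-a\chi^2.\label{AZ}
\end{align}
\end{lemma}

\begin{proof}
The identities $\A V=-f$ and (\ref{Ap}) restate (\ref{sys}), because $\Lambda(1-p)=sp$. Since $\ln w=y+\ln p$ and $D\ln p=\eta-1$, we have $\A\ln w=b+\A p/p-a(1-\eta)^2$. This is (\ref{Aw}).

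By (\ref{hjb}), $DZ$ is of class $C^1$. Differentiating (\ref{hjb}) and using $Ds=\Lambda(1-\eta)/p$, we get
\[
\A Z~=~\left[r+\rho-\frac1p\left(\Lambda-\frac ux\right)(1-\eta)-\frac uw\right]Z-(B-V)D\rho.
\]
Here $(B-V)D\rho\ge0$, $Z\ge0$ and $Z\not\equiv0$. The strong maximum principle gives $Z>0$, and (\ref{AZ}) follows from $\A\ln Z=\A Z/Z-a\chi^2$.
\end{proof}

Neither $\lambda$ nor $v$ appears on the right side of (\ref{Aw}). This identity is a local form of the familiar valuation equation for government debt, see \cite{Co}.

\section{Equilibria for short maturity}

Let $\xs=\theta^*x^*$. The limit problem is the following equation on $]0,\xs[$:
\begin{equation}\label{lim}
\begin{cases}
(r+\rho)V=\rho B+\big(r-\mu+\sigma^2+\rho(1-\theta)\big)xV'-L^\circ(V')+c\big(\tilde v(xV')\big)+\dfrac{\sigma^2x^2}2V'',\\[6pt]
V(0)=0,\qquad V(\xs)=B.
\end{cases}
\end{equation}
The cost of devaluation is still present, while its effect on the drift has disappeared.

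\begin{theorem}\label{short}
Assume (A1)--(A3) and $r>\mu$.
\begin{itemize}
\item[(i)] Problem (\ref{lim}) has a unique solution $V_\infty\in C([0,\xs])\cap C^2(]0,\xs[)$. Extend it by the value $B$ on $[\xs,x^*]$. If $(V_\lambda,p_\lambda)$ are any equilibria, with all data other than $\lambda$ fixed, then
\[
V_\lambda\to V_\infty,\qquad p_\lambda\to\min\{1,\xs/x\}\qquad\text{uniformly on $[0,x^*]$ as }\lambda\to\infty.
\]
\item[(ii)] The same holds in the model without devaluation. The limit $V^0_\infty$ solves (\ref{lim}) with the term $c(\tilde v(xV'))$ removed.
\item[(iii)] If $x(V_\infty^0)'\le c'(0)$ on $]0,\xs[$, then $V_\infty=V_\infty^0$. Otherwise $V_\infty>V_\infty^0$ at every point of $]0,\xs[$. In both cases, $0<V_\infty^0\le V_\infty<B$ on $]0,\xs[$.
\end{itemize}
\end{theorem}

We first determine the price. In this section $C$ denotes constants that do not depend on $\lambda$ or on the equilibrium, and $\lambda$ is large.

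\begin{lemma}\label{price}
As $\lambda\to\infty$, $p_\lambda\to\min\{1,\xs/x\}$ uniformly. For each $x_1\in\,]0,\xs[$, the spreads satisfy $s\le C$ on $[0,x_1]$.
\end{lemma}

\begin{proof}
Set $P=-\ln p\ge0$. Then $s=\Lambda(e^P-1)\ge\Lambda P$, and (\ref{Ap}) becomes
\begin{equation}\label{eqP}
(s-v)(1-DP)~=~aD^2P+\left(m-\frac uw\right)DP-a(DP)^2+\rho\left(1-\frac\theta p\right).
\end{equation}

{\bf 1.} Fix $x_2\in\,]x_1/\theta^*,x^*[$. Since $\ln(x_2/x_1)>\ln(1/\theta^*)$, there are $\ve>0$ and $\varphi\in C^2([0,x^*])$ with
\[
\varphi=0\ \text{ on }[0,x_1],\qquad 0\le D\varphi\le1-\ve,\qquad \varphi(x_2)\ge\ln(1/\theta^*).
\]
Suppose that $P-\varphi$ has a positive maximum, at a point $\bar x$. This point is interior. If $\bar x>x_2$, then $p<\theta^*\le\theta$ at $\bar x$. Hence the last term of (\ref{eqP}) is at most $\rho(x_2)$ at $\bar x$, wherever $\bar x$ lies. Moreover $DP=D\varphi\geq 0$ and $D^2P\le D^2\varphi$ there. Thus $s(\bar x)\le C$ and $P(\bar x)\le C/\Lambda$. In all cases,
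\[
P~\le~\varphi+C/\Lambda~\le~\ln^+(x/x_1)+C/\Lambda\qquad\text{on }[0,x^*].
\]
This gives $s\le C$ on $[0,x_1]$. As $x_1<\xs$ is arbitrary, it also gives $P\le\ln^+(x/\xs)+o(1)$ uniformly.

{\bf 2.} Fix $\ve\in\,]0,1[$, let $h=\Lambda^{-1/2}$, and define
\[
\psi(x)=\ln\frac1{\theta^*}-\ve+(1+\ve)\ln\frac x{x^*},\qquad S(P)=P+\frac{\ve h}2\left(1-e^{-P/h}\right).
\]
Suppose that $S(P)-\psi$ has a negative minimum, at a point $\bar x$. There $\psi>P\ge0$, so $\bar x\in\,]\xs,x^*[$ and $p>\theta^*e^\ve$. It follows that $u/w\le C$ at $\bar x$. Also $\rho(1-\theta/p)\ge-C$ at $\bar x$, because $\theta\le\theta^*e^\ve$ in a fixed neighborhood of $x^*$. Since $1\le S'\le1+\ve/2$, the conditions for a minimum give
\[
1+\frac\ve3~\le~DP~\le~1+\ve,\qquad D^2P~\ge~\frac{\ve}{3h}e^{-P/h}.
\]
From (\ref{eqP}) and $s\ge P/h^2$ we obtain
\[
\frac\ve{3h}\left(ae^{-P/h}+\frac Ph\right)~\le~aD^2P+s(DP-1)~\le~C,
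\]
which is impossible for small $h$. Hence $P\ge\max\{0,\psi-h\}$ for large $\lambda$. As $\ve\to0$, the function $\max\{0,\psi\}$ tends uniformly to $\ln^+(x/\xs)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{short}}]
{\bf Step 1: compactness.} For large $\lambda$ we have $p\ge\theta^*/2$. By (\ref{hjb}),
\begin{equation}\label{semi}
aDZ+sZ~\le~rB+(\kappa+1/w)Z.
\end{equation}
Fix $x_0\in\,]0,x^*[$. Since $\int Z\,dy=B$, we have $Z\le B$ at some point of $[x_0/e,x_0]$. Gr\"onwall's inequality, followed by an integration of (\ref{semi}), yields
\begin{equation}\label{Zb}
Z\le C\quad\text{on }[x_0,x^*[,\qquad\int_{\ln x_0}^{\ln x^*}sZ\,dy\le C.
\end{equation}
Next fix $x_1\in\,]0,\xs[$. By Lemma \ref{price} and (A2), we can choose $\gamma\in\,]0,1[$ and $K$, independent of $\lambda$, so that on $[0,x_1]$
\[
a\gamma^2+(m+s)\gamma\le r/2,\qquad \rho B\le rKx^\gamma/2,\qquad Kx_1^\gamma\ge B.
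\]
At a positive maximum of $V-Kx^\gamma$ on $[0,x_1]$, equation (\ref{hjb}) would give $rV\le rKx^\gamma$. Hence $0\le V\le Kx^\gamma$ on $[0,x_1]$.

The functions $V_\lambda$ are therefore equicontinuous on $[0,x^*]$. Let $V_\infty$ be the uniform limit of a subsequence. Since $s\to\infty$ locally uniformly on $]\xs,x^*]$, (\ref{Zb}) shows that $V_\infty=B$ on $[\xs,x^*]$.

\medskip
{\bf Step 2: the limit equation.} On a compact subinterval of $]0,\xs[$, the functions $s$, $b$ and $Z$ are uniformly bounded. By (\ref{hjb}), so is $DZ$. Thus $Z\to DV_\infty$ and $v\to\tilde v(DV_\infty)$ uniformly there. By (\ref{Ap}), $aD^2p+bDp$ is bounded. As $p\to1$, it follows that $D^2p$ is bounded and $Dp\to0$ uniformly. Hence $\A p\to0$ in distributions, and (\ref{Ap}) gives
\[
s~\rightharpoonup~\tilde v(DV_\infty)+\rho(1-\theta)\qquad\text{weakly-$*$ in }L^\infty.
\]
We pass to the limit in (\ref{hjb}), using $\xi\tilde v(\xi)-c^\circ(\xi)=c(\tilde v(\xi))$. This gives (\ref{lim}) in distributions. All its lower order terms are continuous, so $V_\infty\in C^2(]0,\xs[)$.

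If the difference of two solutions of (\ref{lim}) had a positive maximum, their first derivatives would agree there, and subtracting the equations would contradict $r+\rho>0$. So the solution is unique and the whole family converges. This proves (i). The same argument with $v\equiv0$ proves (ii).

\medskip
{\bf Step 3: comparison.} Since $L^\circ$ is Lipschitz, the difference $\Delta=V_\infty-V^0_\infty$ satisfies
\[
aD^2\Delta+\tilde b\,D\Delta-(r+\rho)\Delta~=~-c\big(\tilde v(DV_\infty)\big)~\le~0
\]
with $\tilde b$ locally bounded, and it vanishes at $0$ and $\xs$. By the weak and strong maximum principles, either $\Delta>0$ on $]0,\xs[$ or $\Delta\equiv0$. If $\Delta\equiv0$, the right side vanishes, so $DV_\infty^0\le c'(0)$. Conversely, this inequality makes $V^0_\infty$ a solution of (\ref{lim}), and then $\Delta\equiv0$.

The strong maximum principle also gives $V_\infty^0>0$, since $L^\circ(0)=0$ and $\rho B\ge0$. Finally, $V_\infty\le B$, and at a point of $]0,\xs[$ with $V_\infty=B$ equation (\ref{lim}) would give $rB\le0$.
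\end{proof}

\section{Equilibria for strong devaluation}

Fix a function $Q$ on $[0,1[$ with the properties required of $L$ in (A3). Consider sequences $\kappa_n\to\infty$ and $\lambda_n\ge0$, and the costs
\[
c_n(v)~=~Q(v/\kappa_n),\qquad 0\le v<\kappa_n.
\]
All other data are fixed. Each $c_n$ satisfies (A3). Let $(V_n,p_n)$ be any corresponding equilibria, and define
\[
g(x)=1+x\rho(x)\theta(x),\qquad T(x)=\int_0^x\frac{dt}{g(t)}.
\]

\begin{theorem}\label{strong}
Assume (A1)--(A3) and $r>\mu$. The following limits hold locally uniformly on $]0,x^*[$.
\begin{itemize}
\item[(i)] If $\lambda_n$ is bounded, then $V_n\to0$.
\item[(ii)] If $\kappa_n=O(\lambda_n)$, then $V_n\to B$.
\item[(iii)] Suppose that $Q(\nu)\sim q\ln\frac1{1-\nu}$ as $\nu\to1$, for some $q>0$, and that
\[
\frac{q\,\lambda_n\ln\kappa_n}{\kappa_n}~\to~\ell\in[0,+\infty].
\]
Then $V_n\to\min\{B,\ell T\}$.
\end{itemize}
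\end{theorem}

Together with Theorem \ref{short}, this gives a direct comparison of the two models.

\begin{corollary}
In the setting of Theorem \ref{strong}(iii), let $\lambda_n\to\infty$, and let $V_n^0$ be any equilibrium costs of the model without devaluation, with the same $\lambda_n$. If $\ell=0$, then $V_n<V_n^0$ on each compact subset of $]0,x^*[$ for large $n$. If $\ell=+\infty$, then $V_n>V_n^0$ on each compact subset of $]0,\xs[$ for large $n$.
\end{corollary}

The formula in (iii) has a simple heuristic meaning. If the borrower devalues at nearly the maximal rate, bonds trade near the price $\delta$. It can then buy back its debt in a time of about $\delta T(x)$, during which it pays about $q\ln\kappa$ per unit time.

From now on we drop the index $n$ and set $N=\ln\kappa$. Constants $C$ do not depend on $n$.

\subsection{An upper bound}

\begin{proposition}\label{upper}
Suppose that $\delta\to0$, and that there are numbers $j\in\,]0,\kappa]$ such that $E:=c(\kappa-j)$ satisfies
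\[
\delta j\to0,\qquad E=O(N),\qquad \delta E\to\ell\in[0,+\infty[.
\]
Then $\limsup V(x)\le\ell T(x)$ for every $x\in\,]0,x^*[$.
\end{proposition}

\begin{proof}
For large $n$ we have $p\ge\tm=\delta$. Define $\hat p=\Lambda(p/\delta-1)\ge0$, so that $s=\kappa-\hat p/p$. Fix $x_2\in\,]0,x^*[$.

{\bf 1.} We claim that, if $\ell>0$, then $\Lambda\to\infty$ and
\begin{equation}\label{phat}
\hat p~\ge~\rho\theta-o(1)\qquad\text{uniformly on }[0,x_2].
\end{equation}
The first assertion follows from $\Lambda\ge\delta\kappa\ge\kappa/(CN)$. Given $\ve>0$, choose $\varphi\in C_c^2(]0,x^*[)$ with $0\le\varphi\le\rho\theta$, and with $\varphi\ge\rho\theta-\ve$ on $[0,x_2]$. Suppose that $\min(\hat p-\varphi)<-\ve$. The minimum point lies in the support of $\varphi$. There $\hat p\le C$, hence $p\le C\delta$, and
\[
|b|~=~\left|m+\kappa-v-\frac{\hat p+u/x}p\right|~\le~\kappa-v+\frac Cp.
\]
Using (\ref{Ap}) and $\delta\le p$, we find at this point
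\[
\hat p-(\kappa-v)p+\rho(p-\theta)~=~\A p~\ge~\frac\delta\Lambda\A\varphi~\ge~-\frac C\Lambda\big(1+(\kappa-v)p\big).
\]
For large $\Lambda$ this gives $\hat p\ge\rho\theta-C\delta-C/\Lambda>\varphi-\ve$, a contradiction. This proves (\ref{phat}).

{\bf 2.} Let $F\in C^2([0,x_2])$ satisfy $F(0)=0$, $F(x_2)\ge B$, and $gF'>\ell$ on $[0,x_2]$. Choose $u_0\in\,]0,1[$ with $\min(u_0gF')>\ell$. We claim that, for every $\ve>0$ and all large $n$,
\begin{equation}\label{VF}
V~\le~F+\ve\sqrt x\qquad\text{on }[0,x_2].
\end{equation}
Otherwise, along a subsequence, the difference has a positive maximum at an interior point $x$. There $Z=xF'+\ve\sqrt x/2$ and $DZ\le C$. In (\ref{hjb}) we bound $L^\circ$ and $c^\circ$ from below using the controls $u_0$ and $\kappa-j$. This yields
\begin{equation}\label{dZ}
(d-j)Z~\le~E+C,\qquad\text{where}\quad d=\frac{\hat p+u_0/x}p=\frac\Lambda\delta\cdot\frac{\hat p+u_0/x}{\hat p+\Lambda}.
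\end{equation}
There are two cases.
\begin{itemize}
\item Let $x\le u_0/\Lambda$. Then $d\ge\Lambda/\delta\ge\kappa$ and $j=o(d)$. Also $d\ge u_0/x$, so $d\ge\sqrt{\kappa u_0/x}$. Hence $(d-j)Z\ge\ve\sqrt{\kappa u_0}/4$, which contradicts $E=O(N)$.
\item Let $x>u_0/\Lambda$. The last fraction in (\ref{dZ}) is then increasing in $\hat p$. For every $t\in[0,\hat p]$ we get
\[
\frac\Lambda{\Lambda+t}\,(xt+u_0)F'(x)~\le~\delta\,d\,Z~\le~\ell+o(1).
\]
If $\ell=0$, the choice $t=0$ contradicts $\min F'>0$. If $\ell>0$, take $t=\min\{\hat p,\rho\theta\}$. By Step 1 the left side is at least $u_0gF'-o(1)$, which contradicts the choice of $u_0$.
\end{itemize}
This proves (\ref{VF}). For any given $x<x_2$, one can choose $F$ with $F(x)$ arbitrarily close to $\ell T(x)$. Since $x_2$ and $\ve$ are arbitrary, the proof is complete.
\end{proof}

\subsection{A lower bound}

For $\zeta\ge0$, let $\nu(\zeta)$ minimize $Q(\nu)-\zeta\nu$, and set $G(\zeta)=Q(\nu(\zeta))$. The function $G$ is non-decreasing and tends to $+\infty$. In equilibrium, $c(v)=G(\kappa Z)$. Define
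\[
z=N^{-5},\qquad\Gamma=G(\kappa z)-rB.
\]
Then $\Gamma\to\infty$, and
\begin{equation}\label{fG}
f~\ge~\Gamma+\rho(B-V)\qquad\text{wherever }Z\ge z.
\end{equation}

\begin{proposition}\label{lower}
Suppose that $\liminf N\tm>0$, and that $\Gamma\tm\ge\ell$ for large $n$, where $0<\ell<+\infty$. Then $\liminf V(x)\ge\min\{B,\ell T(x)\}$ for every $x\in\,]0,x^*[$.
\end{proposition}

The first hypothesis is in force throughout this subsection. Since $\Lambda\ge\delta\kappa\ge\tm\kappa$, it implies
\begin{equation}\label{scales}
1/p~\le~CN,\qquad\Lambda~\ge~\kappa/(CN).
\end{equation}
No upper bound on $\Lambda$ is assumed. The proof rests on three lemmas about the function
\[
U~=~\ln w-\frac1\beta\ln Z,\qquad\text{with}\quad\beta=N\sqrt\Lambda.
\]
Note that $DU=\eta-\chi/\beta$.

\begin{lemma}\label{key}
Let $\ve\in\,]0,1[$. For large $n$, at every point of $]0,x^*[$ where $u\le\kappa^{1/4}x$ and $0\le DU\le1-\ve$, one has
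\[
\A U~\ge~\frac{\kappa^{1/4}-\rho}{p}.
\]
\end{lemma}

\begin{proof}
Set $t=\chi/\beta$, so that $1-\eta=(1-DU)-t$. By (\ref{scales}), $\Lambda/2\le\Lambda-u/x\le\Lambda$. Hence
\[
(1-\eta)^2\le2+2t^2,\qquad\left(\Lambda-\frac ux\right)(1-\eta)\ge\Lambda\left(\frac\ve2-|t|\right).
\]
For large $\beta$, (\ref{Aw}) and (\ref{AZ}) give
\[
\A U~\ge~-C-\frac{\kappa^{1/4}+\rho}p+\frac\Lambda{\beta p}\left(\frac\ve2-|t|\right)+\frac{a\beta}2t^2.
\]
Minimizing over $t$ and using $\beta^2=N^2\Lambda$, we obtain
\[
p\,\A U~\ge~\frac{\sqrt\Lambda}N\left(\frac\ve2-\frac1{2aN^2p}\right)-\kappa^{1/4}-\rho-C.
\]
By (\ref{scales}), $N^2p\to\infty$ uniformly and $\sqrt\Lambda/N\ge\kappa^{1/3}$ for large $n$. The lemma follows.
\end{proof}

The next lemma says that the market value of the debt must grow at a definite rate wherever $Z$ is non-decreasing.

\begin{lemma}\label{harnack}
Let $\ve\in\,]0,1[$ and let $I\subset\,]0,x^*[$ be compact. For large $n$, at every point of $I$,
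\[
\chi\ge0\qquad\Longrightarrow\qquad DU~>~\omega:=\min\{N^4Z,\,1-\ve\}.
\]
\end{lemma}

\begin{proof}
The set $\mathcal S=\{\chi\ge0,\ DU\le\omega\}$ is closed in $]0,x^*[$. Suppose that it contains a point $x_0\in I$. Let $\bar x\in\,]0,x_0]$ be any point with $[\bar x,x_0]\subset\mathcal S$, and set $\gamma=\sqrt{r/a}$.

{\bf 1.} We first show that
\begin{equation}\label{decay}
\bar x\le\kappa^{-1/4}\qquad\Longrightarrow\qquad Z(\bar x)\le\bar x^{\gamma+2}\quad\text{and}\quad u(\bar x)=0.
\end{equation}
In this case $\bar x<x_1:=x_0/e$. As $Z$ is non-decreasing on $[x_1,x_0]$, we have $Z(x_1)\le B$. On $\mathcal S$ one has $\chi\ge\beta(\eta-1+\ve)=\beta(D\ln p+\ve)$. Integrating over $[\bar x,x_1]$ gives
\[
\ln Z(\bar x)~\le~\ln B-\beta\big[\ve\ln(x_1/\bar x)-\ln(CN)\big].
\]
Since $\ln(1/\bar x)\ge N/4$ and $\beta\to\infty$, the right side is at most $(\gamma+2)\ln\bar x$. Then $Z/w\le CN\bar x\le L'(0)$ at $\bar x$, and (\ref{decay}) follows. In particular, $u(\bar x)\le\kappa^{1/4}\bar x$ whatever the size of $\bar x$.

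{\bf 2.} We show that $\mathcal S$ contains a left neighborhood of $\bar x$. It suffices to examine those defining inequalities which are equalities at $\bar x$. Note that $\rho(\bar x)\le C$.

If $\chi(\bar x)=0$, then $\eta=DU\le1-\ve$ at $\bar x$. By (\ref{AZ}), $aD\chi\le r+\rho-\ve\Lambda/2<0$. So $\chi>0$ just to the left of $\bar x$.

Suppose that $DU=\omega$ at $\bar x$. Let $\omega_0$ be either of the functions $N^4Z$ and $1-\ve$ which equals $\omega$ at $\bar x$. We claim that $(aD+b)\omega_0\le rBN^4$ there. In the first case, the left side equals $-N^4f$. In the second case, (\ref{AV}) and $\chi\ge0$ give $b\le rB/Z$, while $1-\ve\le N^4Z$. The claim and Lemma \ref{key} give, at $\bar x$,
\[
aD(DU-\omega_0)~=~\A U-(aD+b)\omega_0~\ge~\kappa^{1/4}-C-rBN^4~>~0.
\]
So $DU<\omega$ just to the left of $\bar x$.

{\bf 3.} It follows that $]0,x_0]\subset\mathcal S$. By (\ref{decay}), near $x=0$ both $Z$ and $V$ are $O(x^{\gamma+2})$, and $u=v=0$. There $b=m+s>0$, hence $aD^2V\le\A V\le rV$. This means that the positive function $x^{-\gamma}(Z+\gamma V)$ is non-increasing near $0$. But it tends to $0$ as $x\to0$, a contradiction.
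\end{proof}

We can now exclude flat parts of $V$ below the level $B$.

\begin{lemma}\label{noflat}
Let $\ve>0$ and let $I\subset\,]0,x^*[$ be compact. For large $n$, one has $Z\ge z$ at every point of $I$ where $V\le B-2\ve$.
\end{lemma}

\begin{proof}
Suppose that $x_0\in I$, $V(x_0)\le B-2\ve$ and $Z(x_0)<z$. On $[x_0,x^*[$ we have $1/w\le CN$. On the part of this interval where $Z<z$ we therefore have $u=0$. Moreover, this part contributes at most $CN^{-5}$ to the increase of $V$.

{\bf 1.} Since $V(x^*)=B$, the function $Z$ cannot decrease on all of $[x_0,x^*[$. Let $x_1\ge x_0$ be the first point where $\chi\ge0$. Then $Z(x_1)<z$ and $V(x_1)\le B-2\ve+CN^{-5}$. We claim that
\begin{equation}\label{start}
DU(x_1)~>~N^4Z(x_1).
\end{equation}
Note that $N^4Z(x_1)<1/N$. If $x_1=x_0$, the claim follows from Lemma \ref{harnack}. Otherwise $\chi=0$ and $D\chi\ge0$ at $x_1$. By (\ref{AV}),
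\[
\ve\rho-rB~\le~f~=~-bZ~\le~\kappa z,
\]
so $\rho(x_1)=o(\Lambda)$ by (\ref{scales}). Then (\ref{AZ}) gives $1-\eta\le(r+\rho)/\Lambda=o(1)$. As $DU=\eta$ at $x_1$, this proves (\ref{start}).

{\bf 2.} Define $x_2>x_1$ by $V(x_2)=V(x_1)+N^{-2}$. On $[x_1,x_2]$ set
\[
\Theta=V-V(x_1)+N^{-4},\qquad\Phi=\ln w-\ln\Theta+\frac1\beta\ln^+\frac zZ.
\]
On this interval,
\[
V\le B-\ve,\qquad\frac{N^2}2\le\frac1\Theta\le N^4,\qquad\A(-\ln\Theta)=\frac f\Theta+a\left(\frac Z\Theta\right)^2.
\]
We claim that $\Phi$ has no local maximum in $]x_1,x_2[$. At such a point there would be two cases.
\begin{itemize}
\item Let $Z<z$. Nearby, $\Phi$ differs from $U-\ln\Theta$ by a constant. Thus $DU=Z/\Theta\in\,]0,1/N]$ at the point, and Lemma \ref{key} gives
\[
\A\Phi~\ge~\frac{\kappa^{1/4}-\rho}p+\frac{\ve\rho-rB}\Theta~\ge~\kappa^{1/4}-rBN^4+\rho\left(\frac{\ve N^2}2-CN\right)~>~0.
\]
\item Let $Z\ge z$. The function $\ln w-\ln\Theta$ lies below $\Phi$ and equals it at the point, so it has a local maximum there too. Thus $\eta=Z/\Theta>0$, and $m-a(1-\eta)^2+a\eta^2>0$. From (\ref{Aw}) and (\ref{fG}) we get
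\[
\A(\ln w-\ln\Theta)~\ge~-CN(1+\rho)+\frac{N^2}2(\Gamma+\ve\rho)~>~0.
\]
\end{itemize}
Both conclusions are impossible at a local maximum. They hold for large $n$ whatever the size of $\rho$.

{\bf 3.} By (\ref{start}), $D\Phi(x_1)>0$. Step 2 then shows that $\Phi\ge\Phi(x_1)\ge\ln w(x_1)+4\ln N$ on $[x_1,x_2]$. At every point of this interval where $Z\ge z$, it follows that
\[
\Theta~\le~N^{-4}\,w/w(x_1)~\le~CN^{-3}.
\]
From the last such point to $x_2$, or from $x_1$ to $x_2$ if there is none, $V$ increases by at most $CN^{-5}$. Hence $N^{-2}=V(x_2)-V(x_1)\le CN^{-3}$, a contradiction.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{lower}}]
Fix $\bar x\in\,]0,x^*[$. Passing to a subsequence, we may assume that $V(\bar x)$ converges to a limit smaller than $B$. Fix $x_0\in\,]0,\bar x[$ and $\ve\in\,]0,1[$, and let $I=[x_0,\bar x]$. By Lemma \ref{noflat} and (\ref{fG}), for large $n$,
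\begin{equation}\label{onI}
Z\ge N^{-5}\quad\text{and}\quad f\ge\Gamma>0\qquad\text{on }I.
\end{equation}
Choose $h>0$ so small that $\max g\le(1+\ve)\min g$ on every interval $[x,e^{2h}x]\subset I$.

\medskip
{\bf Step 1.} Let $R=Dw/Z$. We claim that, for large $n$,
\begin{equation}\label{Rb}
\Gamma R~\le~(1+\ve)^2g\qquad\text{on }[x_0,e^{-2h}\bar x].
\end{equation}
By (\ref{Aw}) and $m>a$, we have $\A w=w(\A\ln w+a\eta^2)\ge2aDw-g$. By (\ref{AV}), we also have $\A w=aZ\,DR-fR$. Hence
\[
aZ\,DR~\ge~\Gamma R-g\qquad\text{at the points of $I$ where }R\ge0.
\]
Suppose that (\ref{Rb}) fails at $x_1$. On $[x_1,e^{2h}x_1]$ the function $R$ is then increasing, $\Gamma R>(1+\ve)g\ge1$, and
\[
D\ln R~\ge~\frac{\ve\Gamma}{2aZ},\qquad\text{or equivalently}\qquad-D\left(\frac1R\right)~\ge~\frac{\ve\Gamma}{2a\,Dw}.
\]
We integrate the first form over $[x_1,e^hx_1]$ and the second over $[e^hx_1,e^{2h}x_1]$. By the Cauchy-Schwarz inequality, $\int dy/Z\ge h^2/B$ and $\int dy/Dw\ge h^2/x^*$ on these intervals. Therefore
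\[
\exp\left(\frac{\ve\Gamma h^2}{2aB}\right)~\le~\Gamma R(e^hx_1)~\le~\frac{2ax^*}{\ve h^2}.
\]
This contradicts $\Gamma\to\infty$, and (\ref{Rb}) follows. Since $\eta=RV'/p$ and $\Gamma p\ge\ell$, we deduce that
\begin{equation}\label{etab}
\eta~\le~\frac{(1+\ve)^2}\ell\,gV'~<~N^4Z\qquad\text{on }[x_0,e^{-2h}\bar x].
\end{equation}

\medskip
{\bf Step 2.} We claim that, for large $n$,
\begin{equation}\label{slope}
gV'~\ge~\frac{1-\ve}{(1+\ve)^3}\,\ell\qquad\text{on }[x_0,e^{-3h}\bar x].
\end{equation}
Suppose that this fails at $x_1$, and let $J=[x_1,e^hx_1]$. At every point of $J$ where $Z\le Z(x_1)$, (\ref{etab}) gives $\eta<\min\{N^4Z,1-\ve\}$. By Lemma \ref{harnack}, $\chi<0$ at such a point. It follows that $\chi<0$ and $\eta<1-\ve$ on all of $J$. From (\ref{AZ}), (\ref{AV}) and (\ref{onI}) we obtain on $J$
\[
aD\chi~=~\A\ln Z-b\chi~\le~r+\rho-\ve\left(\Lambda-\frac ux\right)+\frac{\chi f}Z~\le~-\frac{\ve\Lambda}2.
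\]
Thus $\ln Z$ decreases by at least $\ve\Lambda h^2/(4a)$ across $J$. On the other hand, $N^{-5}\le Z\le\ell x^*$ on $J$. By (\ref{scales}), this is impossible for large $n$.

We now integrate (\ref{slope}) and let $n\to\infty$, and then $h\to0$, $\ve\to0$ and $x_0\to0$. This gives $\lim V(\bar x)\ge\ell T(\bar x)$.
\end{proof}

\subsection{Proof of Theorem \ref{strong}}

The functions $V$ are monotone with values in $[0,B]$, and the stated limits are continuous on $]0,x^*[$. It is therefore enough to prove pointwise convergence.

\medskip
{\bf (i)} Choose $j$ so that $Q(1-j/\kappa)=N$. Then $j/\kappa\to0$. Since $\delta\le C/\kappa$, Proposition \ref{upper} applies with $\ell=0$.

\medskip
{\bf (ii)} Here $\tm$ is bounded away from zero and $\Gamma\to\infty$. Proposition \ref{lower} applies with every finite $\ell>0$.

\medskip
{\bf (iii)} If $\ell<+\infty$, then $\Lambda/\kappa\to0$. Hence $\tm=\delta$ for large $n$, and $qN\delta\to\ell$. If $\ell=+\infty$, the bound $\delta\ge\frac12\min\{1,\Lambda/\kappa\}$ gives $N\tm\to\infty$. In both cases,
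\begin{equation}\label{Ntm}
qN\tm~\to~\ell.
\end{equation}
For $\ell<+\infty$ we apply Proposition \ref{upper} with $j=1$, for which $E=Q(1-1/\kappa)\sim qN$. This gives the upper bound, which is trivial for $\ell=+\infty$.

It remains to prove the lower bound when $\ell>0$. For large $\zeta$ and $\nu=\nu(\zeta)$, convexity gives
\[
\zeta~=~Q'(\nu)~\le~\frac2{1-\nu}\,Q\left(\frac{1+\nu}2\right).
\]
Hence $\ln\zeta\le(1+o(1))\ln\frac1{1-\nu}$, and so $G(\zeta)\ge(q-o(1))\ln\zeta$ as $\zeta\to\infty$. In particular, $\Gamma\ge(q-o(1))N$. By (\ref{Ntm}), Proposition \ref{lower} applies with every $\ell'\in\,]0,\ell[$ in place of $\ell$. Letting $\ell'\to\ell$ completes the proof. \qed

\end{document}
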